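# Gradient Noise Makes Linearized Bregman Iterations Exactly Sparse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm *LinBreg* of Bungert, Roith, Tenbrinck and Burger grows a sparse network by activating weights during training. We ask whether a weight that was activated by mistake is ever removed for good. With exact gradients the answer can be no: the iterates may stay fully dense while converging to a point with one non-zero entry. With nondegenerate gradient noise of any size and step sizes of order $k^{-a}$, $1/2<a<1$, the answer is yes. Near a nondegenerate minimizer the subgradients converge almost surely to the relative interior of the subdifferential, so the support, group support, or rank is found after finitely many steps. This holds for every regularization strength, with or without momentum, and needs no irrepresentable condition. The averaged iterates have the limit law of an oracle that knows the true model. We also bound the identification time and show that the range of exponents is sharp.

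**Keywords:** Bregman Iterations, Sparse Training, Strict Complementarity, Support Identification, Oracle Property

## 1 Introduction

A sparse neural network saves memory and computation only through parameters that are exactly zero. A weight of size $10^{-9}$ costs as much as any other. Convergence to a sparse set of parameters is therefore a weaker guarantee than one would like from a sparse training method.

For stochastic methods, gradient noise is usually regarded as the obstacle to exact sparsity. Proximal stochastic gradient descent keeps reactivating weights that ought to vanish, and the established remedies suppress the noise by averaging or variance reduction (Xiao, 2010; Poon et al., 2018).

Bungert et al. (2022) take a different route. Their algorithm LinBreg minimizes the unpenalized loss, and a regularizer $J$ only shapes the path: weights become active once their accumulated gradients are large enough. They prove that the iterates converge to the minimizer of a strongly convex loss. Plain stochastic gradient descent (SGD) has the same limit, so this does not tell us what the regularizer achieves in the long run.

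In this paper we ask whether LinBreg eventually discards the weights it does not need. We show that it does, and that the noise is the reason.

Our **main contributions** are the following:

- We prove that gradient noise enforces strict complementarity, a property that identification theorems usually assume. This gives exact recovery of supports and ranks in finite time.
- We extend this to overparametrized networks whose used part is nondegenerate, and to underdetermined linear models.
- We prove a polynomial tail bound for the identification time and a central limit theorem with the oracle covariance.
- We show that identification fails for larger step sizes, and can fail for smaller ones or without noise.

Section 1.1 summarizes the result, Section 1.2 reviews earlier work, and Section 1.3 fixes notation. Section 2 explains the mechanism. The theorems are stated in Section 3, and Section 4 shows that they are sharp.

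### 1.1 The Result in a Nutshell

Let $\mathcal L:\mathbb R^d\to\mathbb R$ be differentiable and $J:\mathbb R^d\to\mathbb R$ convex. Let $\omega_0,\omega_1,\dots$ be i.i.d. batches, and let $g$ satisfy $\mathbb E\,g(\theta;\omega)=\nabla\mathcal L(\theta)$. For $\delta>0$, a momentum parameter $\beta\in[0,1)$, and step sizes $\tau_k>0$, LinBreg reads

$$
\begin{aligned}
\theta_k&=\operatorname{prox}_{\delta J}(\delta v_k), & g_k&=g(\theta_k;\omega_k),\\
m_{k+1}&=\beta m_k+(1-\beta)\tau_kg_k,\qquad & v_{k+1}&=v_k-m_{k+1}.
\end{aligned}\tag{1.1}
$$

This covers Algorithms 1 and 2 of Bungert et al. (2022). The initial values $v_0,m_0$ are arbitrary and deterministic.

Take $J=\lambda\|\cdot\|_1$ with any $\lambda>0$ and $\tau_k=\tau_0(k+1)^{-a}$. Suppose the iterates converge to a nondegenerate minimizer $\theta^*$. The following table shows what happens to a weight that vanishes in $\theta^*$.

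| Gradients | Exponent | Behavior of the weight |
|---|---|---|
| noisy, $\beta=0$ | $0<a\le 1/2$ | changes sign infinitely often, almost surely |
| noisy | $1/2<a<1$ | **is eventually exactly zero, almost surely** |
| noisy | $a=1$ | can stay non-zero forever, with positive probability |
| exact | $0\le a\le1$ | can stay non-zero forever |

### 1.2 Related Work

**Bregman Iterations.** Linearized Bregman iterations go back to Yin et al. (2008). Osher et al. (2016) and Huang and Yao (2018) prove that the full-gradient path has the correct support at a suitable stopping time. Their results are non-asymptotic and allow high dimensions, but they need an irrepresentable condition, which keeps wrong variables from entering before that time. We work in fixed dimension, let wrong variables enter, and prove that they leave. Hu and Chklovskii (2012) compute the steady-state error of an online variant, supposing that the superfluous weights are mostly zero. Recent work on LinBreg adds multilevel updates (Lunk et al., 2026) and adaptive sparsity control (Aloradi et al., 2026).

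**Identification.** Finite identification theorems rest on the hypothesis that a limiting subgradient lies in the relative interior of the subdifferential (Hare and Lewis, 2004). Under such a hypothesis, dual averaging and variance-reduced methods find the structure of a penalized or constrained minimizer (Lee and Wright, 2012; Poon et al., 2018; Duchi and Ruan, 2021; Huang and Lee, 2022). Without it, Fadili et al. (2019) locate the selected model between the true one and a larger one. For LinBreg we obtain the hypothesis as a conclusion.

**Oracle Property.** The term is due to Fan and Li (2001). The closest result is that of Chao and Cheng (2019), who let the threshold in (1.1) grow with time. For least squares with orthogonal design, they obtain support recovery and an unbiased limit as a constant step size tends to zero. We keep the threshold fixed and allow general losses and Hessians.

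**Effects of Noise.** Noise makes stochastic approximation avoid repelling equilibria (Pemantle, 1990; Davis et al., 2021). The points avoided here are stable and can attract the noiseless iteration. In diagonal linear networks, noise changes which minimizer is selected (Pesme et al., 2021), whereas here it leaves the minimizer unchanged.

### 1.3 Preliminaries on Convex Analysis

We use standard facts from Rockafellar (1970). Let $J_\delta:=J+\frac1{2\delta}\|\cdot\|^2$, with conjugate $J_\delta^*$. The map
$$\vartheta(v):=\operatorname{prox}_{\delta J}(\delta v)=\nabla J_\delta^*(v)$$
is $\delta$-Lipschitz, and $\theta=\vartheta(v)$ is equivalent to $v\in\partial J_\delta(\theta)$. Hence $p_k:=v_k-\theta_k/\delta\in\partial J(\theta_k)$.

Fix $\theta^*\in\mathbb R^d$. The set
$$K:=\partial J_\delta(\theta^*)=\theta^*/\delta+\partial J(\theta^*)$$
is nonempty, compact and convex. Its support function is the directional derivative $J_\delta'(\theta^*;\cdot)$. We write $\operatorname{ri}K$ for its relative interior. Upper semicontinuity of the subdifferential shows that $\vartheta(v_k)\to\theta^*$ implies $\operatorname{dist}(v_k,K)\to0$.

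The Bregman distance
$$\Phi(v):=D^v_{J_\delta}(\theta^*,\vartheta(v))=J_\delta^*(v)-\langle v,\theta^*\rangle+J_\delta(\theta^*)$$
is convex in $v$, has gradient $\vartheta(v)-\theta^*$, and vanishes exactly on $K$. Strong convexity of $J_\delta$ and convexity of $\Phi$ give

$$
\frac1{2\delta}\|\vartheta(v)-\theta^*\|^2\le\Phi(v)\le\langle\vartheta(v)-\theta^*,v-z\rangle,\qquad z\in K.\tag{1.2}
$$

## 2 LinBreg as a Random Walk in the Subdifferential

The usual heavy-ball substitution (Ghadimi et al., 2015) removes the momentum:
$$w_k:=v_k-\tfrac{\beta}{1-\beta}m_k\qquad\text{satisfies}\qquad w_{k+1}=w_k-\tau_kg_k .$$

Let $\theta^*$ be a minimizer with positive definite Hessian $H$. As in the dual analysis of quadratic losses (Yin, 2010; Flammarion and Bach, 2017), we use the inner product
$$[x,y]:=\langle x,H^{-1}y\rangle,\qquad |x|:=[x,x]^{1/2}.$$
For a quadratic loss, $[\nabla\mathcal L(\vartheta(v)),v-z]$ equals the right-hand side of (1.2). So the drift points towards *every* $z\in K$ at once, and it vanishes on $K$.

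Informally, the iteration is a random walk reflected at the boundary of $K$. The distance it has left to travel is of order
$$r_k:=\Big(\sum_{j\ge k}\tau_j^2\Big)^{1/2}.$$
If $\Phi$ grows like the $q$-th power of the distance to $K$, the walk overshoots $K$ by about $\tau_k^{1/q}$. When $\tau_k^{1/q}\ll r_k<\infty$, one expects it to resemble a reflected Brownian motion stopped at a fixed time, which almost surely ends in the interior. The next section makes this expectation a theorem.

## 3 Analysis of Exact Sparsity

We write $\mathcal E:=\{\theta_k\to\theta^*\}$. The proofs are given in the appendix. The first three assumptions are local, and the loss need not be convex.

**Assumption 1 (Loss function).** There is a symmetric positive definite $H$ with $\nabla\mathcal L(\theta^*+h)=Hh+O(\|h\|^2)$ as $h\to0$.

**Assumption 2 (Noise).** The moment $\mathbb E\|g(\theta;\omega)\|^3$ is bounded near $\theta^*$. The covariance $\Sigma(\theta)$ of $g(\theta;\omega)$ is continuous at $\theta^*$, and $\Sigma:=\Sigma(\theta^*)$ is positive definite.

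**Assumption 3 (Regularizer).** For some $\alpha\in(0,1]$ and $C>0$,
$$J(\theta^*+h)\le J(\theta^*)+J'(\theta^*;h)+C\|h\|^{1+\alpha},\qquad\|h\|\le1 .$$

**Assumption 4 (Step sizes).** The step sizes are non-increasing and square-summable, and $\tau_k=o(r_k^{\,q})$ with $q:=1+1/\alpha$.

For $\tau_k=\tau_0(k+1)^{-a}$, Assumption 4 says $\frac12<a<\frac{1+\alpha}2$. It always implies $\sum_k\tau_k=\infty$, because $\sum_{j\ge k}\tau_j\ge r_k^2/\tau_k\to\infty$.

**Example 1 (Admissible regularizers).** Two classes satisfy Assumption 3 with $\alpha=1$ at every point (Lemma 14).

- **(R1)** $J(\theta)=\sum_j\|D_j\theta\|$ with finitely many matrices $D_j$. This includes the $\ell_1$-norm, group norms, and total variation. The *structure* of $\theta$ is the set $\{j:D_j\theta=0\}$.
- **(R2)** The nuclear norm $J=\lambda\|\cdot\|_*$ with $\lambda>0$. The *structure* of $\theta$ is its rank.

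Every semialgebraic convex $J$ satisfies Assumption 3 with some $\alpha$. Indeed, the largest remainder over $\|h\|\le t$ is semialgebraic in $t$ and is $o(t)$. The schedule $\tau_k=(k+2)^{-1/2}/\log(k+2)$ is admissible for all $\alpha$.

### 3.1 Convergence of the Subgradients

**Theorem 2 (Strict complementarity).** *Let Assumptions 1–4 hold. Almost surely on $\mathcal E$, the subgradients converge and*
$$\lim_{k\to\infty}p_k\in\operatorname{ri}\partial J(\theta^*).$$

**Corollary 3 (Exact sparsity).** *If, in addition, $J$ is of type (R1) or (R2), then almost surely on $\mathcal E$ all but finitely many iterates have the structure of $\theta^*$.*

The next condition ensures convergence. It holds for the smooth, strongly convex losses with bounded variance studied by Bungert et al. (2022). The proposition is routine and is included for completeness.

**Assumption 5 (Global stability).** There are $\mu,L>0$ such that, for all $\theta=\theta^*+h$,
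$$\langle\nabla\mathcal L(\theta),h\rangle\ge\mu\|h\|^2,\qquad\|\nabla\mathcal L(\theta)\|\le L\|h\|,\qquad\mathbb E\|g(\theta;\omega)\|^2\le L(1+\|h\|^2).$$

**Proposition 4 (Global convergence).** *If Assumption 5 holds, $\sum_k\tau_k=\infty$, and $\sum_k\tau_k^2<\infty$, then $\mathbb P(\mathcal E)=1$.*

### 3.2 Singular Hessians

An overparametrized network typically has a singular Hessian. However, only the part of the network that LinBreg keeps using has to be nondegenerate. Partition the parameters into groups $\theta^j$ and let $J(\theta)=\sum_j\lambda_j\|\theta^j\|$ with $\lambda_j\ge0$. We call a group *recurrent* if it is non-zero in infinitely many iterates.

**Corollary 5 (Overparametrized networks).** *Let $\mathcal L\in C^3$, let $\mathbb E\|g(\cdot;\omega)\|^3$ be locally bounded, let $\Sigma(\cdot)$ be continuous, and let Assumption 4 hold with $\alpha=1$. Almost surely the following is true. If $\theta_k$ converges to some $\theta_\infty$, and the principal submatrices of $\nabla^2\mathcal L(\theta_\infty)$ and $\Sigma(\theta_\infty)$ on the recurrent groups are positive definite, then every recurrent group with $\lambda_j>0$ is non-zero in $\theta_\infty$.*

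For underdetermined linear models, LinBreg finds a strictly complementary dual certificate whenever one exists.

**Corollary 6 (Underdetermined models).** *Let $A$ have orthonormal rows, $\mathcal L(\theta)=F(A\theta)$, and $g(\theta;\omega)=A^\top\tilde g(A\theta;\omega)$, where $F,\tilde g$ satisfy Assumptions 1, 2 and 5 at a point $u^*$. Let $\theta^*$ minimize $J_\delta$ subject to $A\theta=u^*$, let Assumptions 3 and 4 hold, and let $v_0=m_0=0$. If the range of $A^\top$ meets $\operatorname{ri}K$, then $\mathbb P(\mathcal E)=1$ and the conclusions of Theorem 2 and Corollary 3 hold.*

The range condition is necessary for the conclusion of Theorem 2, since all $v_k$ lie in the range of $A^\top$.

### 3.3 Identification Time and Oracle Property

In this section $\tau_k=\tau_0(k+1)^{-a}$ with $\frac12<a<1$. Let $T$ be the first index from which on all iterates have the structure of $\theta^*$.

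**Theorem 7 (Identification time).** *Let Assumptions 1, 2 and 5 hold, and let $J$ be of type (R1) or (R2). There are $c,C>0$ with $\mathbb P(T>k)\le Ck^{-c}$ for all $k\ge1$.*

Let $P$ be the Euclidean projector onto the model subspace
$$\{h:\langle p-p',h\rangle=0\text{ for all }p,p'\in\partial J(\theta^*)\}.$$
For the $\ell_1$-norm, this consists of the vectors supported in $S:=\operatorname{supp}\theta^*$. For the nuclear norm, it is the tangent space at $\theta^*$ of the matrices of the same rank.

**Theorem 8 (Oracle property).** *Let Assumptions 1–3 hold with $\alpha=1$, and let $\mathbb P(\mathcal E)=1$. The averages $\bar\theta_n:=\frac1n\sum_{k<n}\theta_k$ satisfy*
$$\sqrt n\,(\bar\theta_n-\theta^*)\ \xrightarrow{\ d\ }\ \mathcal N\big(0,\ (PHP)^\dagger\,\Sigma\,(PHP)^\dagger\big).$$

**Remark 9 (Comparison with SGD).** For $J=\lambda\|\cdot\|_1$ the covariance is $H_{SS}^{-1}\Sigma_{SS}H_{SS}^{-1}$ on $S$ and zero elsewhere. This is the limit of averaged SGD (Polyak and Juditsky, 1992) run on the unknown true support. If $\Sigma=H$, then $2n(\mathcal L(\bar\theta_n)-\mathcal L(\theta^*))$ tends in law to $\chi^2_{|S|}$ for every $\lambda>0$, and to $\chi^2_d$ for $\lambda=0$. Like any oracle property, this holds for fixed $\theta^*$ and not uniformly (Leeb and Pötscher, 2008).

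## 4 Sharpness of the Assumptions

Throughout this section $\beta=0$. Square-summability is necessary for every regularizer.

**Theorem 10 (Large steps).** *Let Assumptions 1 and 2 hold, $\tau_k\to0$, and $\sum_k\tau_k^2=\infty$. For each $e\ne0$, almost surely on $\mathcal E$, the sequence $\langle e,\theta_k-\theta^*\rangle$ takes both signs infinitely often.*

The noise cannot be dispensed with either.

**Example 11 (Exact gradients).** Let $d\ge2$, $\delta=1$, $J=\lambda\|\cdot\|_1$, $\theta^*=(1,0,\dots,0)$, and $v_0=0$. Let $g(\theta)=H(\theta-\theta^*)$, where $H_{11}=1$, $H_{1j}=H_{j1}=2$ and $H_{jj}=4d$ for $j\ge2$, and all other entries vanish. This matrix is positive definite. Let $\tau_k\le1/(4d)$ and $\sum_k\tau_k=\infty$.

By symmetry $v_k=(x_k,y_k,\dots,y_k)$. With $s$ denoting soft shrinkage at level $\lambda$,
$$
\begin{aligned}
x_{k+1}&=x_k+\tau_k(1-s(x_k))-2(d-1)\tau_ks(y_k),\\
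y_{k+1}&=y_k+2\tau_k(1-s(x_k))-4d\,\tau_ks(y_k).
\end{aligned}
$$
Initially $y_k=2x_k$ increases. When it first exceeds $\lambda$, we have $x_k<\lambda+1$. The region $\{x<\lambda+1,\ y>\lambda\}$ is invariant. Indeed, in this region $y_{k+1}-\lambda\ge2\tau_k(1-s(x_k))>0$, and $x\mapsto x+\tau_k(1-s(x))$ is strictly increasing and fixes $\lambda+1$.

Hence all $d-1$ superfluous weights stay positive forever. Now add Gaussian noise of arbitrarily small variance and use steps as in Section 3.3. By Corollary 3 and Proposition 4, all of these weights eventually vanish.

Finally, the exponent $(1+\alpha)/2$ cannot be raised, and the tail in Theorem 7 cannot be better than polynomial.

**Proposition 12 (Small steps and late identification).** *Let $d=\delta=1$, $\theta^*=v_0=0$, $g(\theta;\omega)=\theta+\omega$ with standard normal $\omega$, and $\tau_k=\tau_0(k+1)^{-a}$. With positive probability, $\theta_k>0$ for all large $k$ in each of these cases:*

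1. *$J(\theta)=|\theta|+|\theta|^{1+\alpha}/(1+\alpha)$ with $0<\alpha<1$, and $\frac{1+\alpha}2<a\le1$;*
2. *$J(\theta)=|\theta|$, $a=1$, and $\tau_0<\frac12$.*

*If $J(\theta)=|\theta|$ and $\frac12<a<1$, then $\mathbb P(T>k)\ge ck^{1-2a}$ for some $c>0$, so $\mathbb E\,T=\infty$.*

## 5 Conclusion

We showed that stochastic LinBreg prunes as well as grows. The noise moves the subgradient into the relative interior of the subdifferential, where square-summable steps keep it. Superfluous weights then vanish exactly, and the remaining ones are estimated as if the model were known.

Three questions remain open. First, the exponent in Theorem 7 is not explicit; the picture of Section 2 suggests $a-\frac12$. Second, we do not cover ReLU networks, whose minimizers are not isolated, or interpolating models, whose noise vanishes at the solution. Third, it is unclear whether the result extends to AdaBreg or to sampling without replacement.

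# Appendix

The letters $c,C$ denote positive deterministic constants that may change between lines and do not depend on the iteration index. We set $h_k:=\theta_k-\theta^*$ and write $\mathbb E_k,\mathbb P_k$ for conditioning on $\mathcal F_k:=\sigma(\omega_0,\dots,\omega_{k-1})$.

With respect to the norm $|\cdot|$, let $\pi(v)$ be the projection onto $K$, and let
$$\rho(v):=|v-\pi(v)|,\qquad b(v):=\min\{1,\operatorname{dist}(v,K\setminus\operatorname{ri}K)\}.$$
The function $b$ is 1-Lipschitz. A point $z\in K$ lies in $\operatorname{ri}K$ if and only if $b(z)>0$.

## A Proofs from Section 3.1

We begin with two deterministic lemmas.

**Lemma 13.** *There is $\varepsilon>0$ with the following properties.*

1. *Under Assumption 1, for $z\in K$, $|v-z|\le\varepsilon$, and every $w$,*
$$[\nabla\mathcal L(\vartheta(v)),w-z]\ge\tfrac12\Phi(v)-C|w-v|^2 .$$
2. *Under Assumption 3, $\Phi(v)\ge c\rho(v)^q$ whenever $\rho(v)\le\varepsilon$. If $J$ is Lipschitz and $\alpha=1$, this holds for all $v$.*

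*Proof.* **Item 1:** Let $h=\vartheta(v)-\theta^*$, so that $\|h\|\le C\varepsilon$. For small $\varepsilon$, Assumption 1 and (1.2) give
$$[\nabla\mathcal L(\vartheta(v)),v-z]\ge\langle h,v-z\rangle-C\varepsilon\|h\|^2\ge\tfrac34\Phi(v).$$
Replacing $v-z$ by $w-z$ costs at most $C\|h\|\,|w-v|\le\frac14\Phi(v)+C|w-v|^2$.

**Item 2:** Let $\Delta>0$ be the Euclidean distance from $v$ to $K$, and let $u$ be the unit vector pointing from the nearest point of $K$ to $v$. Then $\langle v,u\rangle-J_\delta'(\theta^*;u)=\Delta$. For $0\le t\le1$,
$$\Phi(v)\ge t\langle v,u\rangle-J_\delta(\theta^*+tu)+J_\delta(\theta^*)\ge t\Delta-Ct^{1+\alpha}.$$
Choose $t=(\Delta/2C)^{1/\alpha}$. If $J$ is Lipschitz and $\alpha=1$, the last inequality holds for all $t\ge0$. ∎

**Lemma 14.** *Regularizers of type (R1) and (R2) satisfy Assumption 3 with $\alpha=1$. If $\vartheta(v)$ and $\theta^*$ have different structures, then $b(v)\le C\rho(v)$.*

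*Proof.* Since $b\le1$, we may assume that $\rho(v)$ is small. Let $\theta=\vartheta(v)$, so $\|\theta-\theta^*\|\le C\rho(v)$.

**(R1):** Write $J=J_0+J_1$, where $J_0$ collects the terms with $D_j\theta^*=0$. Then $J_1$ is smooth near $\theta^*$ and $J_0(\theta^*+h)=J_0'(\theta^*;h)$, which gives Assumption 3.

The seminorm $J_0$ is the support function of $K_0:=\partial J_0(\theta^*)\ni0$. Thus $v=\theta/\delta+\nabla J_1(\theta)+u$, where $u$ maximizes $\langle\cdot,\theta\rangle$ over $K_0$. Near $\theta^*$, a different structure means $J_0(\theta)>0$. Then this linear function is not constant on $K_0$, so $u\notin\operatorname{ri}K_0$. The point $\theta^*/\delta+\nabla J_1(\theta^*)+u$ lies in $K\setminus\operatorname{ri}K$ and within $C\rho(v)$ of $v$.

**(R2):** We may assume $\theta^*=\operatorname{diag}(D,0)$ with a positive diagonal $r\times r$ block $D$. By Watson (1992),
$$\partial J(\theta^*)=\{\lambda\operatorname{diag}(I,Q):\|Q\|_{\rm op}\le1\},\qquad J'(\theta^*;h)=\lambda(\operatorname{tr}h_{11}+\|h_{22}\|_*).$$
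Put $X=\binom{D+h_{11}}{h_{21}}D^{-1/2}$ and $Y=D^{-1/2}\,(D\ \ h_{12})$. Then $\theta^*+h=XY+\operatorname{diag}(0,h_{22})+O(\|h\|^2)$, and
$$\|XY\|_*\le\tfrac12(\|X\|^2+\|Y\|^2)=\operatorname{tr}D+\operatorname{tr}h_{11}+O(\|h\|^2).$$
The triangle inequality gives Assumption 3.

Near $\theta^*$, a different structure means $\operatorname{rank}\theta>r$. Then the $(r+1)$-th singular value of $v-\theta/\delta$ equals $\lambda$. The matrix $\pi(v)-\theta^*/\delta=\lambda\operatorname{diag}(I,Q)$ is within $C\rho(v)$ of $v-\theta/\delta$, so $\|Q\|_{\rm op}\ge1-C\rho(v)$. Normalizing $Q$ yields a point of $K\setminus\operatorname{ri}K$ within $C\rho(v)$ of $v$. ∎

Next we localize the iteration. By Assumption 2, after shrinking $\varepsilon$ there are $G,\sigma>0$ such that $\rho(v_k)\le\varepsilon$ implies

$$
\mathbb E_k|g_k|^2\le G,\qquad\mathbb E_k|g_k|^3\le G,\qquad\mathbb E_k\big([g_k,x]^2\big)\ge\sigma^2|x|^2\quad\text{for all }x.\tag{A.1}
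$$

Choose $\varepsilon_1\in(0,1]$ so small that

$$
z\in K,\qquad|w_k-z|\le\varepsilon_1,\qquad|m_k|\le\varepsilon_1\tag{A.2}
$$

implies $|v_k-z|\le\varepsilon$. By convexity,

$$
|m_{k+1}|^2\le\beta|m_k|^2+(1-\beta)\tau_k^2|g_k|^2.\tag{A.3}
$$

Let $z$ be $\mathcal F_k$-measurable and put $V_j:=|w_j-z|^2+|m_j|^2$. Under (A.2), Lemma 13(1) gives
$$\mathbb E_kV_{k+1}\le V_k-\tau_k\Phi(v_k)-(1-\beta-C\tau_k)|m_k|^2+2G\tau_k^2 .$$
Define
$$W_k:=\rho(w_k)^2+|m_k|^2,\qquad\zeta_N:=\inf\{k\ge N:W_k>\varepsilon_1^2\}.$$
Since $q\ge2$, Lemma 13(2) gives $W_k^{q/2}\le C(\Phi(v_k)+|m_k|^2)$ under (A.2). Hence there is $N_0$ such that, for $k\ge N_0$ and under (A.2),

$$
\mathbb E_kV_{k+1}\le V_k-c\tau_kW_k^{q/2}+2G\tau_k^2 .\tag{A.4}
$$

The following lemma shows that the overshoot is at most of the size of the remaining noise.

**Lemma 15.** *Let Assumptions 1–4 hold. Then $W_k\to0$ almost surely on $\mathcal E$. For each $N\ge N_0$,*
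$$u_k:=\mathbb E\big[\mathbf 1_{\{\zeta_N>k\}}W_k\big]=O(r_k^2).$$
*If $\alpha=1$ and $\tau_k=\tau_0(k+1)^{-a}$, then $u_k=O(\tau_k)$.*

*Proof.* On $\mathcal E$ we have $\rho(v_k)\to0$. The series $\sum_k\tau_k^2|g_k|^2\mathbf 1_{\{\rho(v_k)\le\varepsilon\}}$ has finite expectation, so $\tau_kg_k\to0$ almost surely on $\mathcal E$. Then (A.3) gives $m_k\to0$, and $W_k\to0$ follows.

Inequality (A.4) with $z=\pi(w_k)$ and Jensen's inequality yield
$$u_{k+1}\le u_k-c\tau_ku_k^{q/2}+2G\tau_k^2,\qquad k\ge N.$$
Put $y_k=u_k/r_k^2$ and $s_k=\tau_k^2/r_k^2$, so that $r_{k+1}^2=(1-s_k)r_k^2$. For large $k$, Assumption 4 gives $s_k\le\frac12$ and $cr_k^q/\tau_k\ge2$. Using $y^{q/2}\ge y-1$, we get
$$(1-s_k)y_{k+1}\le y_k-2s_ky_k^{q/2}+2Gs_k\le(1-2s_k)y_k+s_k(2+2G).$$
Hence $y_{k+1}\le\max\{y_k,2+2G\}$, and $y_k$ is bounded.

In the last case $q=2$ and $\tau_k-\tau_{k+1}=o(\tau_k^2)$. So for $M\ge4G/c$ and large $k$, the bound $u_k\le M\tau_k$ implies $u_{k+1}\le M(\tau_k-\frac c2\tau_k^2)\le M\tau_{k+1}$. ∎

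The main step shows that, at every scale, the iteration has a fixed chance of ending near a prescribed interior point. The barrier is of the type used by Krylov and Safonov (1981) for parabolic equations. The drift is large on the scale of the noise, but it has the right sign.

**Lemma 16.** *Let Assumptions 1–4 hold and $M\ge1$. There are $\kappa,M_1>0$ such that for all large $n$ there is an $\mathcal F_n$-measurable $z_n\in K$ with $b(z_n)\ge2r_n$ and*
$$\mathbb P_n\Big(\zeta_n<\infty\ \text{ or }\ |w_k-z_n|^2\le r_n^2+M_1^2r_k^2\ \text{ for all }k\ge n\Big)\ge\kappa\quad\text{on }\{W_n\le M^2r_n^2\}.$$

*Proof.* Fix $z^\circ\in\operatorname{ri}K$, put $s=b(z^\circ)$, and let
$$z_n:=\pi(w_n)+\frac{2r_n}{s}\big(z^\circ-\pi(w_n)\big).$$
For large $n$, convexity gives $z_n\in K$ and $b(z_n)\ge2r_n$. We work on $\{W_n\le M^2r_n^2\}$, where $|w_n-z_n|\le M_1r_n$ with $M_1:=M+2\operatorname{diam}(K)/s$.

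For $k\ge n$ define
$$x_k:=\frac{w_k-z_n}{r_n},\qquad t_k:=\frac{r_k^2}{r_n^2},\qquad\eta_k:=\frac{\tau_k}{r_n},\qquad Y_k:=1+M_1^2t_k-|x_k|^2 .$$
Then $x_{k+1}=x_k-\eta_kg_k$, $t_{k+1}=t_k-\eta_k^2$, and $Y_n\ge1$. Let $\nu:=\zeta_n\wedge\inf\{k\ge n:Y_k\le0\}$. For large $n$ and $n\le k<\nu$, condition (A.2) holds with $z=z_n$. Thus (A.1) applies, and Lemma 13(1) gives

$$
[\nabla\mathcal L(\theta_k),x_k]\ge-C|m_k|^2/r_n.\tag{A.5}
$$

For $\Lambda>0$ consider
$$\psi(t,x):=e^{-\Lambda t}\big(1+M_1^2t-|x|^2\big)_+^3,\qquad\psi_k:=\psi(t_k,x_k).$$
On $[0,1]\times\mathbb R^d$ the second derivatives of $\psi$ are bounded and Lipschitz. For $n\le k<\nu$, Taylor's formula and (A.1) therefore give
$$
\begin{aligned}
e^{\Lambda t_k}(\mathbb E_k\psi_{k+1}-\psi_k)\ge{}&6\eta_kY_k^2[\nabla\mathcal L(\theta_k),x_k]-C\eta_k^3\\
&+\eta_k^2Y_k\big(\Lambda Y_k^2-3(M_1^2+G)Y_k+12\sigma^2|x_k|^2\big).
\end{aligned}
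$$
Since $|x_k|^2\ge1-Y_k$, the last bracket is at least $\Lambda Y_k^2-C_1Y_k+12\sigma^2$, where $C_1:=3(M_1^2+G)+12\sigma^2$. This is nonnegative for $\Lambda:=C_1^2/(48\sigma^2)$. With (A.5) we obtain
$$\mathbb E_k\psi_{k+1}-\psi_k\ge-C\eta_k^3-C\tau_n|m_k|^2/r_n^2,\qquad n\le k<\nu .$$

The errors are summable. We have $\sum_{k\ge n}\eta_k^3\le\tau_n/r_n$, and summing (A.3) gives
$$\mathbb E_n\sum_{n\le k<\nu}|m_k|^2\le\frac{|m_n|^2}{1-\beta}+Gr_n^2\le Cr_n^2 .$$
Consequently, for large $n$ and all $k\ge n$,
$$\mathbb E_n\psi_{k\wedge\nu}\ge e^{-\Lambda}-C(\tau_n/r_n+\tau_n)\ge\tfrac12e^{-\Lambda}.$$
As $\psi\le(1+M_1^2)^3$, it follows that
$$\mathbb P_n(Y_{k\wedge\nu}>0)\ge\kappa:=\tfrac12e^{-\Lambda}(1+M_1^2)^{-3}.$$
These events decrease in $k$. On their intersection, either $\nu=\zeta_n<\infty$ or $Y_k>0$ for all $k\ge n$. This is the claim. ∎

**Proof of Theorem 2.** Let $\Gamma$ be the set of accumulation points of $(w_k)$. If $W_k\to0$, then $(w_k)$ is bounded and $\emptyset\ne\Gamma\subset K$. For $N\ge N_0$ and $\eta>0$ let
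$$\mathcal B:=\{\zeta_N=\infty,\ W_k\to0\}\cap\{\operatorname{diam}\Gamma>\eta\ \text{ or }\ \Gamma\not\subset\operatorname{ri}K\}.$$

Fix $M\in\mathbb N$ and a large $n\ge N$ with $2r_n\le\eta$. If $\mathcal B$ and the event in Lemma 16 both occurred, $\Gamma$ would lie within distance $r_n$ of $z_n$. Then $\operatorname{diam}\Gamma\le\eta$ and $b\ge r_n$ on $\Gamma$, a contradiction. Hence
$$\mathbb P_n(\mathcal B)\le1-\kappa\quad\text{on }\{W_n\le M^2r_n^2\}.$$

By Lévy's zero-one law, $\mathbb P_n(\mathcal B)\to1$ almost surely on $\mathcal B$. Since $M$ was arbitrary, $W_n/r_n^2\to\infty$ almost surely on $\mathcal B$. But $\mathbb E[\mathbf 1_{\mathcal B}W_n/r_n^2]$ is bounded by Lemma 15, so Fatou's lemma gives $\mathbb P(\mathcal B)=0$.

Now take the union over $N$ and rational $\eta$, and use the first claim of Lemma 15. Almost surely on $\mathcal E$, the sequence $w_k$ converges to some $v_\infty\in\operatorname{ri}K$. As $m_k\to0$, also $v_k\to v_\infty$, and $p_k\to v_\infty-\theta^*/\delta\in\operatorname{ri}\partial J(\theta^*)$. ∎

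**Proof of Corollary 3.** We have $\rho(v_k)\to0$ and $b(v_k)\to b(v_\infty)>0$. Apply Lemma 14. ∎

**Proof of Proposition 4.** Let $\Psi_k:=\Phi(w_k)+\|m_k\|^2$, which is integrable by induction. The gradient of $\Phi$ is $\delta$-Lipschitz, so $\nabla\Phi(w_k)=h_k+O(\|m_k\|)$. Assumption 5 and the Euclidean version of (A.3) give
$$\mathbb E_k\Psi_{k+1}\le\Psi_k-\mu\tau_k\|h_k\|^2+C\tau_k\|m_k\|\|h_k\|-(1-\beta)\|m_k\|^2+C\tau_k^2(1+\|h_k\|^2).$$
For large $k$, Young's inequality yields

$$
\mathbb E_k\Psi_{k+1}\le\Psi_k-c\tau_k(\|h_k\|^2+\|m_k\|^2)+C\tau_k^2.\tag{A.6}
$$

By supermartingale convergence, almost surely $\Psi_k$ converges and $\sum_k\tau_k(\|h_k\|^2+\|m_k\|^2)<\infty$. Along a subsequence $h_k,m_k\to0$, hence $\operatorname{dist}(w_k,K)\to0$. So the limit of $\Psi_k$ is zero, and (1.2) gives $\theta_k\to\theta^*$. ∎

## B Proofs from Section 3.2

**Proof of Corollary 5.** If $\theta_k$ converges, then $v_k$, $m_{k+1}=v_k-v_{k+1}$, and $w_k$ are bounded. Almost surely on this event, $\sum_k\tau_k(g_k-\nabla\mathcal L(\theta_k))$ converges, because its conditional variances are summable. So $\sum_k\tau_k\nabla\mathcal L(\theta_k)$ has bounded partial sums, which forces $\nabla\mathcal L(\theta_\infty)=0$.

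Fix a set $\mathcal G$ of groups and an index $N$. From time $N$ on, run (1.1) on the coordinates in $\mathcal G$ alone, with all other weights set to zero. Use the same batches and start from the corresponding coordinates of $v_N,m_N$. The proximal map acts groupwise. So this auxiliary run agrees with the original one whenever all groups outside $\mathcal G$ vanish for $k\ge N$.

The restricted loss has at most countably many critical points with positive definite Hessian, since they are isolated. Conditionally on $\mathcal F_N$, apply Corollary 3 to the auxiliary run at each such point where the restricted covariance is positive definite. Almost surely, if the run converges to one of them, every penalized group that vanishes in the limit is eventually zero. A countable union over $\mathcal G$ and $N$ finishes the proof. ∎

**Proof of Corollary 6.** We have $v_k=A^\top y_k$ for some $y_k$. The function
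$$\tilde J(u):=\min_{x\in\ker A}\Big\{J(A^\top u+x)+\tfrac1{2\delta}\|x\|^2\Big\}$$
is finite and convex, and $\tilde J_\delta(u)=\min\{J_\delta(\theta):A\theta=u\}$. Therefore $\tilde J_\delta^*=J_\delta^*\circ A^\top$, and $(A\theta_k,y_k)$ is the iteration (1.1) for $F,\tilde g,\tilde J$. For this iteration, $\Phi$ and $K$ become
$$\tilde\Phi(y)=\Phi(A^\top y),\qquad\tilde K=\{y:A^\top y\in K\}.$$

If a subspace $U$ meets $\operatorname{ri}K$, then $\operatorname{dist}(v,K\cap U)\le C\operatorname{dist}(v,K)$ on bounded subsets of $U$ (Bauschke et al., 1999). Lemmas 13(2) and 14 do not depend on the choice of norm. Hence $\tilde\Phi\ge c\operatorname{dist}(\cdot,\tilde K)^q$ near $\tilde K$.

The proof of Theorem 2 uses Assumption 3 only through this bound. Together with Proposition 4, it shows that $y_k$ converges almost surely to a point of $\operatorname{ri}\tilde K$. This set equals $\{y:A^\top y\in\operatorname{ri}K\}$ (Rockafellar, 1970, Theorem 6.7). So $v_k$ converges to a point of $\operatorname{ri}K$, which gives all the claims. ∎

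## C Proofs from Section 3.3

**Proof of Theorem 7.** Since $J$ is Lipschitz, Lemma 13(2) and (1.2) give, for all $v$,
$$c\rho(v)^2\le\Phi(v)\le C\|\vartheta(v)-\theta^*\|\,\rho(v)\le C\rho(v)^2 .$$
Hence $\Psi_k$, $W_k$, and $\|h_k\|^2+\|m_k\|^2$ are comparable. As in Lemma 15, (A.6) implies $\mathbb E\,W_n=O(\tau_n)$, so

$$
\mathbb P(W_n>r_n^2)\le Cn^{a-1}.\tag{C.1}
$$

Let $n$ be large, put $b_n:=b(w_n)$, and work on $\{W_n\le r_n^2\}$. Define $V_k$ with $z=\pi(w_n)$, and let $0<t\le\varepsilon_1$. By (A.4), the process $V_k+2Gr_k^2$, stopped when $V_k>t^2$, is a nonnegative supermartingale. Thus
$$\mathbb P_n\Big(\sup_{k\ge n}V_k>t^2\Big)\le(1+2G)\,r_n^2/t^2 .$$
In particular, $\mathbb P_n(\zeta_n<\infty)\le Cr_n^2$.

If $b_n>0$, take $t$ to be a small fixed multiple of $b_n$. On $\{\sup_{k\ge n}V_k\le t^2\}$ we have $|w_k-w_n|+|v_k-w_n|+\rho(v_k)\le Ct$ for all $k\ge n$. Then $b_k\ge b_n/2$, and Lemma 14 gives $T\le n$. So for some $C_2\ge1$,

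$$
\mathbb P_n\Big(T>n\ \text{ or }\ \inf_{k\ge n}b_k<b_n/2\Big)\le C_2\,r_n^2/b_n^2 .\tag{C.2}
$$

Take $\kappa,M_1$ from Lemma 16 with $M=1$, and let $\ell:=4C_2$. Choose $\gamma\in(0,1]$ with $\varrho:=(1-\kappa/4)\ell^\gamma<1$. Then choose an integer $Q\ge2$ such that $(2r_{Qn}/r_n)^\gamma\le\frac14$ and $M_1r_{Qn}\le r_n$ for large $n$. Set $R_n:=\min\{1,r_n/b_n\}^\gamma$. There are two cases.

- If $b_n\ge\ell r_n$, then (C.2) gives $\mathbb E_nR_{Qn}\le\frac14R_n+C_2r_n^2/b_n^2\le\frac12R_n\le\varrho R_n$.
- If $b_n<\ell r_n$, then Lemma 16 gives $b_{Qn}\ge(2-\sqrt2)r_n\ge r_n/2$ with conditional probability at least $\kappa-Cr_n^2\ge\kappa/2$. In that case $R_{Qn}\le\frac14$. Hence $\mathbb E_nR_{Qn}\le1-\kappa/4\le\varrho R_n$.

With (C.1), we obtain $\mathbb E\,R_{Qn}\le\varrho\,\mathbb E\,R_n+Cn^{a-1}$. So $\mathbb E\,R_{Q^j}$ decays geometrically in $j$. Finally, (C.1) and (C.2) give $\mathbb P(T>n)\le C_2\mathbb E\,R_n+Cn^{a-1}$. The claim follows because $\mathbb P(T>n)$ is non-increasing. ∎

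**Proof of Theorem 8.** Almost surely $\zeta_N=\infty$ for some $N$. It therefore suffices to estimate error terms on each event $\{\zeta_N=\infty\}$. Lemma 15 and $a>\frac12$ give $\sum_{k<n}W_k=o_{\mathbb P}(\sqrt n)$.

By Theorem 2, $\pi(v_k)\to v_\infty\in\operatorname{ri}K$. So there is a random $s>0$ such that $\pi(v_k)+su\in K$ for all large $k$ and all Euclidean unit vectors $u\in\ker P$. Inserting these points into (1.2) yields

$$
s\|(I-P)h_k\|\le\langle h_k,v_k-\pi(v_k)\rangle\le CW_k .\tag{C.3}
$$

Hence $\sum_{k<n}(I-P)h_k=o_{\mathbb P}(\sqrt n)$.

For the remaining component we follow Polyak and Juditsky (1992). The vector $y_k:=P(w_k-z)$ does not depend on $z\in K$, so $\|y_k\|\le C\sqrt{W_k}$. Also $Pg_k=(y_k-y_{k+1})/\tau_k$. Summation by parts and Lemma 15 give
$$\mathbb E\Big[\mathbf 1_{\{\zeta_N=\infty\}}\Big\|\sum_{k=N}^{n-1}Pg_k\Big\|\Big]\le C\Big(1+\tau_n^{-1/2}+\sum_{k=N+1}^{n-1}\sqrt{\tau_k}\,\big(\tau_k^{-1}-\tau_{k-1}^{-1}\big)\Big)=O(n^{a/2}),$$
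which is $o(\sqrt n)$.

With $\xi_k:=g_k-\nabla\mathcal L(\theta_k)$, we eventually have $g_k=Hh_k+\xi_k+O(W_k)$. Combining these estimates,
$$\sqrt n(\bar\theta_n-\theta^*)=-(PHP)^\dagger\,n^{-1/2}\sum_{k<n}\xi_k+o_{\mathbb P}(1).$$
The martingale differences $\xi_k\mathbf 1_{\{\rho(v_k)\le\varepsilon\}}$ eventually equal $\xi_k$. They have bounded third moments, and their conditional covariances tend to $\Sigma$ almost surely. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $n^{-1/2}\sum_{k<n}\xi_k\to\mathcal N(0,\Sigma)$ in law. ∎

## D Proofs from Section 4

**Proof of Theorem 10.** By Assumption 1 and (1.2), there is $M>0$ such that, for $v$ near $K$,
$$[e,\nabla\mathcal L(\vartheta(v))]\le\langle e,\vartheta(v)-\theta^*\rangle+M\Phi(v).$$
Put $f(v):=e-2M(v-\pi(v))$. By Lemma 13(1), there is $\varepsilon_2\in(0,\varepsilon]$ such that $\rho(v)\le\varepsilon_2$ implies
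$$|f(v)|\ge|e|/2,\qquad[f(v),\nabla\mathcal L(\vartheta(v))]\le\langle e,\vartheta(v)-\theta^*\rangle .$$

Let $Z(v):=Z_0+[e,v]-M\rho(v)^2$, with $Z_0$ chosen so that $Z\ge1$ on $\{\rho\le\varepsilon_2\}$. Since $K$ is compact, $\bar Z:=\sup Z$ is finite. From $\rho(v+x)\le|v+x-\pi(v)|$ we get
$$Z(v+x)\ge Z(v)+[f(v),x]-M|x|^2 .$$
Choose an integer $j\ge3$ with $\frac{j-1}8\sigma^2|e|^2\ge M\bar ZG+1$. As a function of $x$, the $j$-th power of the positive part of the right-hand side has Lipschitz second derivatives, uniformly for $\rho(v)\le\varepsilon_2$.

Let $N$ be large and $\nu:=\inf\{k\ge N:\rho(v_k)>\varepsilon_2\text{ or }\langle e,h_k\rangle>0\}$. Write $Z_k:=Z(v_k)$. For $N\le k<\nu$, expand this function at $x=0$ and insert $x=-\tau_kg_k$. The first-order term has nonnegative conditional mean, so (A.1) gives
$$\mathbb E_k(Z_{k+1})_+^j-Z_k^j\ge j\tau_k^2Z_k^{j-2}\Big(\tfrac{j-1}2\sigma^2|f(v_k)|^2-MZ_kG\Big)-C\tau_k^3\ge\tau_k^2 .$$
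Summation yields $\mathbb P(\nu=\infty)\sum_{k=N}^{n}\tau_k^2\le\bar Z^j$ for all $n$. Thus $\nu<\infty$ almost surely, for every large $N$.

On $\mathcal E$ we have $\rho(v_k)\to0$, so $\langle e,h_k\rangle>0$ infinitely often. The same argument applies to $-e$. ∎

**Proof of Proposition 12.** Put $\alpha=1$ in case 2. In both cases $0<\vartheta(1+x)\le x^{1/\alpha}$ for $x>0$. We can choose $\gamma\in(0,a-\frac12)$ and $\eta\in(0,1)$ such that $\ell_k:=(k+1)^{-\gamma}$ satisfies

$$
\tau_k\big((1+\eta)\ell_k\big)^{1/\alpha}\le\ell_k-\ell_{k+1}\qquad\text{for large }k.\tag{D.1}
$$

In case 1 it suffices that $a+\gamma/\alpha>1+\gamma$, which holds for $\gamma$ close to $a-\frac12$. In case 2 it suffices that $(1+\eta)\tau_0<\gamma$.

The tail $X_k:=\sum_{j\ge k}\tau_j\omega_j$ is Gaussian with variance $r_k^2$, so $\sum_k\mathbb P(|X_k|>\eta\ell_k)<\infty$. For large $n$, the events
$$\{v_n\ge1+2\ell_n\}\qquad\text{and}\qquad\{|X_k|\le\eta\ell_k\text{ for all }k\ge n\}$$
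have positive probability, and they are independent. Suppose both occur. Then $y_k:=v_k-1-X_k$ satisfies $y_n\ge\ell_n$ and
$$y_{k+1}=y_k-\tau_k\vartheta(1+y_k+X_k).$$
The right-hand side is non-decreasing in $y_k$ once $\tau_k\le1$. By (D.1) and induction, $y_k\ge\ell_k$ for all $k\ge n$. Hence $v_k>1$ and $\theta_k>0$.

For the last claim, realize $-\sum_{j<k}\tau_j\omega_j$ as $B(t_k)$, where $B$ is a Brownian motion and $t_k=r_0^2-r_k^2$. Then $v_k=B(t_k)$ up to and including the first index with $|v_k|>1$. So $T>k$ whenever $|B|<1$ on $[0,t_k]$ and $B(r_0^2)>1$.

For times in $[r_0^2/2,r_0^2]$, the density of Brownian motion killed at $\pm1$ is at least $c(1-|x|)$. Hence for large $k$, with probability at least $cr_k^2$, the motion survives until $t_k$ and lies in $(1-r_k,1)$. The remaining increment is independent and exceeds $r_k$ with a fixed positive probability. Therefore $\mathbb P(T>k)\ge cr_k^2\ge ck^{1-2a}$. ∎
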